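\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\dmu}{\,\mathrm d\mu}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}

\title{Computing the regular part of a noisy singular matrix pencil\\ with one random projection and two rank decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

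\begin{document}
\maketitle

\begin{abstract}
Arbitrarily small errors in a singular matrix pencil can remove its eigenvalues or mix them with spurious ones. The staircase algorithm has a small backward error, but exponentially small noise can make it lose a well-conditioned eigenvalue. Randomized methods based on the normal rank preserve the conditioning of a simple eigenvalue, but they come with no backward error bound for the list that they return. We give an $O(n^3)$ method with both guarantees. It projects the pencil at random and identifies the spurious eigenvalues as the pivots in rank-revealing factorizations of two scaled eigenvector matrices. With high probability, the returned values are exact eigenvalues of one nearby pencil of the prescribed normal rank. They also account, with multiplicity, for every eigenvalue that the data determine to sufficient accuracy. The bounds are non-asymptotic, allow any Kronecker structure, and assume no gap between eigenvalues or singular values. Once the tolerance exceeds an explicit measure of the size of the pseudospectrum, the method captures the whole regular part and approximates the minimal reducing subspaces from inside. For the subspaces, this threshold is optimal up to factors polynomial in the dimension and logarithmic in the noise level.

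\medskip\noindent
\textbf{Keywords} Singular pencil $\cdot$ Singular generalized eigenvalue problem $\cdot$ Backward error $\cdot$ Reducing subspace $\cdot$ Randomized numerical method $\cdot$ Pseudospectrum

\smallskip\noindent
\textbf{Mathematics Subject Classification} 65F15 $\cdot$ 15A22 $\cdot$ 15A21 $\cdot$ 68W20 $\cdot$ 15B52
\end{abstract}

\section{Introduction}

This work concerns the computation of the eigenvalues of a complex $m\times n$ pencil $P_0=A_0-\lambda B_0$, $m\le n$, from inexact data. The \emph{normal rank} $r$ of $P_0$ is the largest rank of $A_0-\lambda B_0$, and the \emph{eigenvalues} are the points at which the rank is smaller. We are given $r$ and a pencil $P$ within distance $\epsilon$ of $P_0$.

If $r<n$, the eigenvalues of $P$ need not resemble those of $P_0$. A reliable method should meet two demands. First, it should have a small \emph{backward error}: all returned values together should be eigenvalues of one pencil of normal rank $r$ close to $P$. Second, it should be \emph{complete}: an eigenvalue of $P_0$ that is well determined by the data should be returned, with its multiplicity. The difficulty is to meet both at once.

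The staircase algorithm~\cite{VD79,DK93} computes the exact structure of a nearby pencil. However, it makes up to $n$ consecutive rank decisions, and errors can grow from one to the next~\cite{Paige,EM}. Noise of order $2^{-n}$ can then cause the loss of a simple, well-conditioned eigenvalue; see Example~\ref{ex:staircase}.

Hochstenbach, Mehl, and Plestenjak~\cite{HMP19,HMP23} avoid these decisions by passing to a random regular pencil, for instance an $r\times r$ projection. Its spectrum consists of the true eigenvalues and some spurious ones. For each computed eigenvalue they compare two residuals $\sigma_j,\tau_j$ and a reciprocal condition number $\gamma_j$ with thresholds. Kressner and Plestenjak~\cite{KP} found the distribution of $\gamma_j$ for a simple true eigenvalue and concluded that the randomization is unlikely to make such an eigenvalue much more sensitive. This first-order result does not say whether the final list is correct. That depends on the spurious eigenvalues, on multiple eigenvalues, and on errors of finite size.

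We show that the projection method meets both demands after a change in its last step. We scale the right eigenvectors by $\tau_j/\gamma_j$ and the left eigenvectors by $\sigma_j/\gamma_j$, apply a rank-revealing factorization with tolerance $\eta$ to each of the two matrices, and discard the eigenvalues that belong to the pivot columns. Up to factors polynomial in $n$, in $\ln(1/\epsilon)$, and in the inverse failure probability, Theorem~\ref{thm:main} states the following.
\begin{itemize}
\item For every input, the backward error is at most $\eta+\epsilon/\eta^2$. Every eigenvalue that perturbations of size $\epsilon/\eta^2$ can move by at most $\eta$, in the sense of pseudospectra, is retained with its multiplicity. The rest of the pencil may be arbitrarily ill conditioned.
\item Let $\omega$ be the quantity~\eqref{eq:omega}, a smoothed square root of the area of the $\epsilon$-pseudospectrum. It is nearly linear in $\epsilon$ when the eigenvalues are semisimple. If $\eta\ge\omega$, then $\epsilon/\eta^2$ can be replaced by $\epsilon$, all eigenvalues are retained, and the computed reducing subspaces lie within angle $\omega/\eta$ of the minimal reducing subspaces of $P_0$.
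\end{itemize}
One output serves all pencils $P_0$ that are consistent with the data. These pencils may have different Kronecker structures, and they may be arbitrarily close to still more degenerate pencils. We work in exact arithmetic, and we have not tried to optimize the polynomial factors.

\paragraph{Related work.}
First-order perturbation theory for singular pencils and the associated weak condition numbers are developed in~\cite{DDM,LN,KSG}; see~\cite{EKN} for a recent survey. Shao~\cite{Shao} proves non-asymptotic bounds for a simple eigenpair under a one-sided random projection, for errors below a threshold that depends on the conditioning of that pair. For exact data, it is observed in~\cite[Remark~3.6]{HMP23} that eigenvectors of spurious eigenvalues span the minimal reducing subspaces. The perturbation theory for reducing subspaces in~\cite{DK87} compares pencils whose subspaces have equal dimensions and requires a separation between the diagonal blocks. Nearby pencils of bounded normal rank are computed by local optimization in~\cite{DNN,DDDG}; see also~\cite{NP}. The randomized solver in~\cite{DDS} diagonalizes a nearby regular pencil. We are not aware of an earlier polynomial-time method that is proved to meet both demands above with bounds polynomial in $n$ and without a gap assumption.

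Our analysis borrows two ideas. The first is to read off residues from the area of a sublevel set, as Banks, Kulkarni, Mukherjee, and Srivastava~\cite{BKMS} do for eigenvalue condition numbers; areas of pseudospectra of random compressions are studied in~\cite{Shah}. The second is column selection based on singular vectors~\cite{HP,dHM,AB}.

\paragraph{Outline.}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:method} describes the method and states the main theorem, which is proved in Section~\ref{sec:analysis}. Section~\ref{sec:examples} contains a comparison with the staircase algorithm and the lower bound.

\section{Preliminaries}\label{sec:prelim}

\subsection{Eigenvalues and reducing subspaces}

Throughout, $1\le r\le m\le n$, the matrix norm $\|\cdot\|$ is the spectral norm, and $s_i(\cdot)$ is the $i$th largest singular value. To include infinite eigenvalues, we write a pencil as
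\[
P(z)=z_0A-z_1B,\qquad z=(z_0,z_1)^T\in\CC^2,\quad \|z\|=1,
\]
where $z$ represents the point $\lambda=z_1/z_0$ of the Riemann sphere. We set $\|P\|=\max_z\|P(z)\|$. The sphere carries the chordal distance $\dist(z,w)=|z_0w_1-z_1w_0|$ and the uniform probability measure $\mu$. A disc of radius $\varrho\le1$ has measure $\varrho^2$.

Let $P_0$ have normal rank $r$. Its eigenvalues, always counted with algebraic multiplicity, are the zeros of the greatest common divisor of its $r\times r$ minors. A subspace $\cM\subseteq\CC^n$ is \emph{reducing}~\cite{VD83} if $\dim(A_0\cM+B_0\cM)=\dim\cM-(n-r)$. Left reducing subspaces of $\CC^m$ are defined in the same way from $A_0^*,B_0^*$ and $m-r$. We write $\cM(P_0)$ and $\cL(P_0)$ for the minimal right and left reducing subspaces. The Kronecker canonical form shows that
\begin{equation}\label{eq:kernel}
\ker P_0(z)\subseteq\cM(P_0),\qquad \ker P_0(z)^*\subseteq\cL(P_0)\qquad\text{if $z$ is not an eigenvalue.}
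\end{equation}
Approximate inclusion of subspaces is measured by
\[
\gap(\cM',\cM)=\max\{\dist(x,\cM):\ x\in\cM',\ \|x\|\le1\}.
\]
If this number is less than one, then $\dim\cM'\le\dim\cM$. On subspaces of equal dimension it is a metric, equal to the sine of the largest principal angle.

\subsection{Admissible pencils and pseudospectra}

Fix a pencil $P$ and a noise level $0<\epsilon\le1$. We call $P_0$ \emph{admissible} if it has normal rank $r$ and $\|P-P_0\|\le\epsilon$. Define
\[
s(z)=s_r(P(z)),\qquad \Lambda_t=\{z:\ s(z)\le t\},\qquad L=1+2\ln(1/\epsilon).
\]
The eigenvalues of all admissible pencils lie in the pseudospectrum $\Lambda_\epsilon$. We measure their overall uncertainty by
\begin{equation}\label{eq:omega}
\omega=\Big(\int\min\big\{1,\epsilon^2/s(z)^2\big\}\dmu(z)\Big)^{1/2}.
\end{equation}
Markov's inequality gives
\begin{equation}\label{eq:area}
\mu(\Lambda_t)\le(t\omega/\epsilon)^2,\qquad t\ge\epsilon .
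\end{equation}

To see the size of $\omega$, suppose that an admissible $P_0$ satisfies $s_r(P_0(z))\ge\dist(z,Z)^p/\Gamma$ for a finite nonempty set $Z$, an integer $p\ge1$, and $\Gamma\ge1$. Replacing $P$ by $P_0$ changes $\min\{1,\epsilon/s\}$ by a factor of at most two. Hence
\begin{equation}\label{eq:omegabound}
\omega\le2\Big(|Z|\int_0^1\min\{1,\Gamma^2\epsilon^2v^{-p}\}\,\mathrm dv\Big)^{1/2}\le3\sqrt{|Z|L}\,(\Gamma\epsilon)^{1/p}.
\end{equation}
Such a $\Gamma$ exists if $Z$ contains the spectrum and $p$ bounds the sizes of the Jordan blocks. The set $Z$ may also contain points at which $P_0$ almost loses rank. Closeness to a pencil with more eigenvalues therefore does not by itself make $\omega$ large.

\section{A randomized method with two rank decisions}\label{sec:method}

\subsection{Normal rank projection}

Let $U=[U_1\ U_2]\in\CC^{m\times m}$ and $V=[V_1\ V_2]\in\CC^{n\times n}$ be unitary, where $U_1$ and $V_1$ have $r$ columns, and put $P_{ik}=U_i^*PV_k$. Assume that $P_{11}$ is regular and has $r$ distinct eigenvalues, represented by unit vectors $w_1,\dots,w_r\in\CC^2$. Let $x_j,y_j$ be unit right and left eigenvectors.

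Choose a unit vector $v_j\perp w_j$ and set $\alpha_j(z)=w_j^*z$ and $\ell_j(z)=v_j^*z$. Then $|\ell_j(z)|=\dist(z,w_j)$ and
\[
P(z)=\alpha_j(z)P(w_j)+\ell_j(z)P(v_j).
\]
The linear form $y_i^*P_{11}(z)x_j$ vanishes at $w_i$ and at $w_j$. Thus, with $g_j=y_j^*P_{11}(v_j)x_j\neq0$,
\begin{equation}\label{eq:diag}
y_i^*P_{11}(z)x_j=\delta_{ij}\,g_j\ell_j(z),\qquad P_{11}(z)^{-1}=\sum_{j=1}^r\frac{x_jy_j^*}{g_j\ell_j(z)}.
\end{equation}
The homogeneous versions of the three quantities used in~\cite{HMP23,KP} are
\[
\sigma_j=\|P_{21}(w_j)x_j\|,\qquad \tau_j=\|y_j^*P_{12}(w_j)\|,\qquad \gamma_j=|g_j|.
\]
Let $b_j=y_j^*P_{12}(w_j)/g_j$ and $c_j=P_{21}(w_j)x_j/g_j$, so that $\|b_j\|=\tau_j/\gamma_j$ and $\|c_j\|=\sigma_j/\gamma_j$. From~\eqref{eq:diag} we obtain the partial fraction expansions
\begin{equation}\label{eq:pf}
P_{11}^{-1}P_{12}=K_R+\sum_j\frac{\alpha_j}{\ell_j}\,x_jb_j,\qquad
P_{21}P_{11}^{-1}=K_L+\sum_j\frac{\alpha_j}{\ell_j}\,c_jy_j^*,
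\end{equation}
with the constant matrices $K_R=\sum_jx_jy_j^*P_{12}(v_j)/g_j$ and $K_L=\sum_jP_{21}(v_j)x_jy_j^*/g_j$. Multiplication by $P_{11}$ gives
\begin{equation}\label{eq:factor}
U^*PV=\begin{bmatrix}I&0\\K_L&I\end{bmatrix}
\begin{bmatrix}P_{11}&F_R\\F_L&D\end{bmatrix}
\begin{bmatrix}I&K_R\\0&I\end{bmatrix},
\end{equation}
where
\[
F_R(z)=\sum_j\alpha_j(z)P_{11}(v_j)x_jb_j,\qquad F_L(z)=\sum_j\alpha_j(z)c_jy_j^*P_{11}(v_j),
\]
and the pencil $D$ is defined by~\eqref{eq:factor}.

\subsection{Selection of the spurious eigenvalues}

We apply the following known column selection result to the scaled eigenvector matrices
\[
X=\Big[\frac{\tau_1}{\gamma_1}x_1\ \cdots\ \frac{\tau_r}{\gamma_r}x_r\Big],\qquad
Y=\Big[\frac{\sigma_1}{\gamma_1}y_1\ \cdots\ \frac{\sigma_r}{\gamma_r}y_r\Big].
\]
A subscript $S$ selects the columns with indices in $S$.

\begin{lemma}[\cite{HP,dHM,AB}]\label{lem:rrqr}
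Given $X\in\CC^{r\times r}$ and $\eta>0$, one can find with one singular value decomposition and $O(r^3)$ further operations a set $S$, possibly empty, such that
\[
\|X_Sa\|>(\eta/r)\|a\|\quad\text{for all }a\ne0,\qquad \|(I-\Pi_S)X\|\le r\eta,
\]
where $\Pi_S$ is the orthogonal projector onto $\range X_S$.
\end{lemma}
\begin{proof}
Let $q$ be the number of singular values above $\eta$. The cases $q=0$ and $q=r$ are trivial. Otherwise write $X=Q\Delta Z+X_2$, where $Q\Delta Z$ is the singular value decomposition truncated to rank $q$ and $\|X_2\|\le\eta$.

Start from $S=\{1,\dots,r\}$ and put $H=(Z_SZ_S^*)^{-1}$. Removing a column $\zeta$ of $Z_S$ increases $\tr H$ by $\zeta^*H^2\zeta/(1-\zeta^*H\zeta)$. The numerators sum to $\tr H$, and the nonnegative denominators sum to $|S|-q$. Thus some removal multiplies $\tr H$ by at most $1+1/(|S|-q)$. With rank-one updates, each step costs $O(r^2)$ operations. When $|S|=q$, we have $\|Z_S^{-1}\|^2\le q(r-q+1)\le r^2$.

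The first bound now follows from $Q^*X_S=\Delta Z_S$. The second follows from $X-X_SZ_S^{-1}Z=X_2(I-I_SZ_S^{-1}Z)$, because a nontrivial projector and its complement have the same norm.
\end{proof}

Let $S$ and $T$ be the sets obtained from $X$ and $Y$. Let $\Pi_S$ and $\Pi_T$ be the orthogonal projectors onto $\cX=\range X_S$ and $\cY=\range Y_T$. Define
\[
G=P_{11}-\Pi_TP_{11}\Pi_S,\qquad \beta=\|\Pi_TP_{11}\Pi_S\|.
\]
If $S\cap T=\emptyset$, then $\beta=0$ by~\eqref{eq:diag}. With
\[
F_R'(z)=\sum_j\alpha_j(z)G(v_j)\Pi_Sx_jb_j,\qquad F_L'(z)=\sum_j\alpha_j(z)c_jy_j^*\Pi_TG(v_j),
\]
we define the pencil
\begin{equation}\label{eq:Pprime}
P'=U\begin{bmatrix}I&0\\K_L&I\end{bmatrix}
\begin{bmatrix}G&F_R'\\F_L'&0\end{bmatrix}
\begin{bmatrix}I&K_R\\0&I\end{bmatrix}V^*
\end{equation}
and the subspaces
\begin{equation}\label{eq:subspaces}
\cM'=V\begin{bmatrix}I&-K_R\\0&I\end{bmatrix}(\cX\oplus\CC^{n-r}),\qquad
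\cL'=U\begin{bmatrix}I&-K_L^*\\0&I\end{bmatrix}(\cY\oplus\CC^{m-r}).
\end{equation}

\begin{proposition}\label{prop:structure}
The normal rank of $P'$ is at most $r$. If $G$ is regular, then
\begin{enumerate}
\item[a)] $P'$ has normal rank $r$, and $\cM'$, $\cL'$ are right and left reducing subspaces of $P'$;
\item[b)] the spectrum of $G$ is the union, as multisets, of $\{w_j\}_{j\in S}$, $\{w_j\}_{j\in T}$, and a multiset $\Lambda'$ that is contained in the spectrum of $P'$.
\end{enumerate}
\end{proposition}
\begin{proof}
For $j\in S$ we have $G(z)x_j=\ell_j(z)u_j$ with $u_j=(I-\Pi_T)P_{11}(v_j)x_j$. These vectors $u_j$ span a space $\cX'\perp\cY$, which contains the columns of $F_R'(z)$. Likewise, $y_j^*G(z)=\ell_j(z)\tilde u_j^*$ for $j\in T$, and the $\tilde u_j$ span a space $\cY'\perp\cX$, which contains the columns of $F_L'(z)^*$. The middle factor in~\eqref{eq:Pprime} therefore maps $\cX\oplus\CC^{n-r}$ into $\cX'\oplus\{0\}$ for every $z$. Since $\dim\cX'\le\dim\cX$, its rank is at most $r$.

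If $G$ is regular, the normal rank equals $r$, and $\dim\cX'=|S|$, $\dim\cY'=|T|$. This gives a). Split the domain of $G$ into $\cX$, $(\cX+\cY')^\perp$, $\cY'$ and its codomain into $\cX'$, $(\cX'+\cY)^\perp$, $\cY$. Then $G$ is block upper triangular with square diagonal blocks $G_1,G_2,G_3$. The spectra of $G_1$ and $G_3$ are $\{w_j\}_{j\in S}$ and $\{w_j\}_{j\in T}$. Moreover, $P'$ is strictly equivalent to
\[
\begin{bmatrix}R_1&N_{12}&N_{13}\\0&G_2&N_{23}\\0&0&R_3\end{bmatrix}
=\begin{bmatrix}I&0&N_{13}\\0&I&N_{23}\\0&0&R_3\end{bmatrix}
\begin{bmatrix}I&0&0\\0&G_2&0\\0&0&I\end{bmatrix}
\begin{bmatrix}R_1&N_{12}&0\\0&I&0\\0&0&I\end{bmatrix},
\]
where $R_1$ is $G_1$ with $n-r$ columns appended and $R_3$ is $G_3$ with $m-r$ rows appended. The middle factor on the right is $r\times r$, so $\det G_2$ divides every $r\times r$ minor. We take $\Lambda'$ to be the spectrum of $G_2$.
\end{proof}

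The eigenvalues of $G_1$ are simple, and so are those of $G_3$. An arbitrarily small change of the appended columns and rows thus gives $R_1$ and $R_3$ full rank everywhere. After such a change, $\Lambda'$ is the entire spectrum of $P'$.

\subsection{The algorithm and its guarantee}

\noindent\rule{\textwidth}{0.5pt}\\
\textbf{Algorithm 1: Regular part by projection and column selection.}\\[-2mm]
\rule{\textwidth}{0.3pt}\\
\textbf{Input:} An $m\times n$ pencil $P$, the normal rank $r$, a noise level $\epsilon$, a tolerance $\eta$.\\
\textbf{Output:} A pencil $P'$, a list $\Lambda'$ of its eigenvalues, subspaces $\cM'$ and $\cL'$.\\[1mm]
\begin{tabular}{rp{0.88\textwidth}}
1: & Add to $P$ a random pencil of norm at most $\epsilon$ whose distribution has a density.\\
2: & Draw independent Haar distributed unitary matrices $U$ and $V$.\\
3: & Compute the eigentriples $(w_j,x_j,y_j)$ of $P_{11}$ and the numbers $\sigma_j,\tau_j,\gamma_j$.\\
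4: & Apply Lemma~\ref{lem:rrqr} with tolerance $\eta$ to $X$ and $Y$, giving $S$ and $T$.\\
5: & Form $P'$, $\cM'$, $\cL'$ by~\eqref{eq:Pprime} and~\eqref{eq:subspaces}. If $G$ is regular, take $\Lambda'$ from Proposition~\ref{prop:structure}; otherwise let $\Lambda'$ be empty.
\end{tabular}\\
\rule{\textwidth}{0.5pt}
\medskip

The only purpose of line~1 is to make the eigenvalues of $P_{11}$ simple. If $S\cap T=\emptyset$, then $\Lambda'=\{w_j:\ j\notin S\cup T\}$. With the usual convention that a dense eigenvalue or singular value decomposition has cubic cost, the algorithm takes $O(n^3)$ operations.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\|P\|\le1$, $0<\epsilon\le\eta\le1$, $t>0$, and $0<\delta<1$, and assume that an admissible pencil exists. Set
\[
\kappa=C\,n^{13/2}L^{1/2}\delta^{-2}.
\]
With probability at least $1-\delta$, the output of Algorithm~1 satisfies the following for all admissible pencils $P_0$ simultaneously.
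\begin{enumerate}
\item[a)] \emph{Backward error.} We have $\|P-P'\|\le\kappa(\eta+\beta)$ and $\beta\le\kappa\epsilon/\eta^2$. If $\eta\ge\kappa\omega$, then $\beta=0$.
\item[b)] \emph{Completeness.} If $t\ge\kappa(\epsilon+\beta)$, then every connected component $\cC$ of $\Lambda_t$ with $\mu(\cC)\le(\eta/\kappa)^2$ contains at least as many elements of $\Lambda'$ as eigenvalues of $P_0$.
\item[c)] \emph{Reducing subspaces.} Both $\gap(\cM',\cM(P_0))$ and $\gap(\cL',\cL(P_0))$ are at most $\kappa\omega/\eta$.
\end{enumerate}
\end{theorem}

We spell out two choices of the tolerance. The first recovers the whole regular part.

\begin{corollary}\label{cor:global}
In the setting of Theorem~\ref{thm:main}, let $\eta=\kappa^2\omega\le1$. With probability at least $1-\delta$, the pencil $P'$ has normal rank $r$, $\|P-P'\|\le\kappa^3\omega$, and the spectrum of every admissible $P_0$ can be mapped injectively into $\Lambda'$ so that each eigenvalue stays in its component of $\Lambda_{\kappa\epsilon}$. This map is a bijection if no pencil of normal rank $r$ within $\kappa^3\omega$ of $P$ has more eigenvalues than $P_0$.
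\end{corollary}
\begin{proof}
Note that $\omega\ge\epsilon$, and take $t=\kappa\epsilon$. Then $\beta=0$, so $G=P_{11}$ is regular. By~\eqref{eq:area}, part b) applies to every component.
\end{proof}

The second choice needs information about one eigenvalue only. It applies, for instance, to a finite eigenvalue of a pencil with very large Jordan blocks at infinity.

\begin{corollary}\label{cor:local}
In the setting of Theorem~\ref{thm:main}, let $p,\Gamma\ge1$ and $\eta>\kappa(4\Gamma\epsilon)^{1/(p+2)}$, and put $\varrho=\eta/\kappa$. With probability at least $1-\delta$, we have $\|P-P'\|\le2\kappa\eta$ and the following holds. If $z_*$ is an eigenvalue of multiplicity $\nu$ of an admissible $P_0$, and $s_r(P_0(z))\ge\varrho^p/\Gamma$ on the circle $\dist(z,z_*)=\varrho$, then $\Lambda'$ has at least $\nu$ elements inside this circle.
\end{corollary}
\begin{proof}
Take $t=2\kappa^2\epsilon/\eta^2$, which is at least $\kappa(\epsilon+\beta)$ by part a). The condition on $\eta$ says that $\varrho^p/\Gamma>2t$. Hence $s>t$ on the circle, and the component of $\Lambda_t$ through $z_*$ lies inside it, so part b) applies. Finally, $\eta\ge\kappa\epsilon^{1/3}$ gives $\beta\le\eta$.
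\end{proof}

\section{Probabilistic analysis}\label{sec:analysis}

The proof rests on two facts. In any region of small area, the weights $\tau_j/\gamma_j$ and $\sigma_j/\gamma_j$ are small, however ill conditioned the eigenvalues there may be. Such eigenvalues are not chosen as pivots. Moreover, the projection does not let an eigenvalue escape from its pseudospectral component.

\subsection{Preliminary results}

\begin{lemma}\label{lem:angle}
Let $r\le d\le n$, and let $\chi$ be the cosine of the largest principal angle between a fixed and a uniformly distributed $r$-dimensional subspace of $\CC^d$. Then $\PP(\chi\le x)\le r(d-r)x^2$ for $0<x<1$. Consequently, for $x>0$ and $a\ge\epsilon$,
\[
\PP(\chi\le x)\le n^2x^2,\qquad \EE[1/\chi]\le2n,\qquad \EE\min\{1,a^2/\chi^2\}\le n^2L\min\{1,a^2\}.
\]
\end{lemma}
\begin{proof}
For $d=r$ we have $\chi=1$. Otherwise the squared sines of the $\min\{r,d-r\}$ nontrivial angles form a Jacobi ensemble, with density proportional to $\prod_iu_i^{|d-2r|}\prod_{i<k}(u_i-u_k)^2$ on the unit cube~\cite[Chapter~3]{Forrester}. By homogeneity, $\PP(\max_iu_i\le u)=u^{r(d-r)}$. Thus $\PP(\chi\le x)=1-(1-x^2)^{r(d-r)}\le r(d-r)x^2$. The two expectations are at most $\int_0^\infty\min\{1,n^2/u^2\}\,\mathrm du$ and $\int_0^1\min\{1,n^2a^2/u\}\,\mathrm du$, respectively.
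\end{proof}

The next lemma is a standard consequence of two classical theorems; see~\cite[Chapter~3]{Chirka}. By Wirtinger's theorem, a projective curve of degree $d$ has area $\pi d$ in the Fubini--Study metric, in which the distance between two lines is their angle. By Lelong's inequality, a complex analytic curve in a Euclidean ball of radius $\varrho$ that passes through the center has area at least $\pi\varrho^2$.

\begin{lemma}\label{lem:net}
Let $\xi$ be a vector of homogeneous polynomials of degree $r$ on $\CC^2$ that does not vanish on a subset $\Omega$ of the sphere. For $0<h\le1$ there is a set $\Omega_h\subseteq\Omega$ of at most $4r/h^2$ points such that every $z\in\Omega$ has a $w\in\Omega_h$ with $\sin\angle(\xi(z),\xi(w))\le h$.
\end{lemma}
\begin{proof}
The closure of the image of $\xi$ in projective space is either a point, in which case the claim is trivial, or a curve of degree at most $r$. Consider points of this curve whose pairwise angles exceed $\vartheta=\arcsin h$. The balls of radius $\vartheta/2$ about them are disjoint. In the affine chart centered at one of the points, the ball is Euclidean with radius $\varrho=\tan(\vartheta/2)$, and Fubini--Study lengths in it are at least $(1+\varrho^2)^{-1}$ times Euclidean lengths. Each ball therefore contains a part of the curve of area at least $\pi\varrho^2/(1+\varrho^2)^2=\pi h^2/4$. There are thus at most $4r/h^2$ such points, and a maximal family taken from $\Omega$ has the required property.
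\end{proof}

\subsection{Statistics of $\tau_j/\gamma_j$ and $\sigma_j/\gamma_j$}

The right-hand side of the following bound does not depend on the pencil.

\begin{proposition}\label{prop:sum}
Fix $P$ and $U$, let $V$ be Haar distributed, and assume that $P_{11}$ is almost surely regular with distinct eigenvalues. Then every Borel function $f\ge0$ on the sphere satisfies
\[
\EE\sum_{j=1}^rf(w_j)\frac{\tau_j^2}{\gamma_j^2}\le r(n-r)\int f\dmu .
\]
For fixed $V$ and Haar distributed $U$, the same holds with $\sigma_j$ in place of $\tau_j$ and $m$ in place of $n$.
\end{proposition}
\begin{proof}
For all but finitely many $z$, the matrix $U_1^*P(z)$ has rank $r$. Let $\theta(z)$ be the largest principal angle between $\range(P(z)^*U_1)$ and $\range V_1$. If $Z$ is an orthonormal basis of the first space, then $P_{11}^{-1}P_{12}=(Z^*V_1)^{-1}Z^*V_2$, so that
\begin{equation}\label{eq:tan}
\|P_{11}(z)^{-1}P_{12}(z)\|=\tan\theta(z).
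\end{equation}
Let $O$ be an open set, and put $O_u=\{z\in O:\ \tan\theta(z)>u\}$. Lemma~\ref{lem:angle} and Fubini's theorem give $\EE[u^2\mu(O_u)]\le r(n-r)\mu(O)$.

On the other hand, \eqref{eq:pf} shows that $\tan\theta(z)-\|b_j\|/\dist(z,w_j)$ is bounded near $w_j$. As $u\to\infty$, the set $O_u$ thus contains disjoint punctured discs of radii $(1+o(1))\|b_j\|/u$ about those $w_j$ that lie in $O$. Hence
\[
\liminf_{u\to\infty}u^2\mu(O_u)\ge\sum_{w_j\in O}\|b_j\|^2 .
\]
By Fatou's lemma, the measure $O\mapsto\EE\sum_{w_j\in O}\|b_j\|^2$ is bounded by $r(n-r)\mu$ on open sets. Since $\mu$ is outer regular, the bound extends to all Borel sets. This proves the first claim, and the second follows by transposition.
\end{proof}

\subsection{Bounds that hold on the whole sphere}

A bound on the effect of the projection at one point $z$ follows from Lemma~\ref{lem:angle}. We need control at points that depend on $U$ and $V$.

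\begin{proposition}\label{prop:uniform}
Let $P_*$ have normal rank $r$, let $U,V$ be independent and Haar distributed, and let $t>0$ and $0<\delta<1$. Write $s_*(z)=s_r(P_*(z))$ and $\hat s_*(z)=s_r(U_1^*P_*(z)V_1)$. Each of the following statements holds with probability at least $1-\delta$.
\begin{enumerate}
\item[a)] With $h_0=\delta^{1/2}/(8n^{5/2})$, we have for all $z$
\[
\hat s_*(z)\ge h_0\min\{s_r(U_1^*P_*(z)),\,s_r(P_*(z)V_1)\}.
\]
\item[b)] With $\kappa_1=10^6n^{13/2}\delta^{-2}$, every connected subset of $\{\hat s_*\le t/\kappa_1\}$ that meets $\{s_*\le t/\kappa_1\}$ is contained in $\{s_*<t\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\Omega$ be the complement of the spectrum of $P_*$. For $z\in\Omega$, take a compact singular value decomposition $P_*(z)=U_z\Sigma_zV_z^*$ and put
\begin{equation}\label{eq:chi}
\chi_U(z)=s_r(U_1^*U_z),\qquad \chi_V(z)=s_r(V_z^*V_1).
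\end{equation}
For fixed $z$, these variables are independent and Lemma~\ref{lem:angle} applies to them. The decomposition gives
\begin{equation}\label{eq:products}
\hat s_*\ge\chi_V\,s_r(U_1^*P_*),\qquad \hat s_*\ge\chi_U\,s_r(P_*V_1),\qquad \hat s_*\ge\chi_U\chi_V\,s_* .
\end{equation}
Let $\xi_k(z)$ be the vector of all $k\times k$ minors of $P_*(z)$, with $\xi_0=1$. By the Cauchy--Binet formula,
\[
\cos\angle(\xi_r(z),\xi_r(w))=|\det U_z^*U_w|\,|\det V_z^*V_w| .
\]
The right-hand side is the product of the cosines of all principal angles. Therefore $\sin\angle(\xi_r(z),\xi_r(w))$ bounds both $\|U_zU_z^*-U_wU_w^*\|$ and $\|V_zV_z^*-V_wV_w^*\|$. Since $\chi_U(z)=s_r(U_1^*U_zU_z^*)$, and similarly for $\chi_V$,
\begin{equation}\label{eq:lip}
|\chi_U(z)-\chi_U(w)|,\ |\chi_V(z)-\chi_V(w)|\le\sin\angle(\xi_r(z),\xi_r(w)).
\end{equation}

a) Apply Lemma~\ref{lem:net} to $\xi_r$ with $h=h_0$. If $\chi_U$ and $\chi_V$ are both at most $h_0$ somewhere in $\Omega$, then both are at most $2h_0$ at a point of $\Omega_h$. This has probability at most $(4n/h_0^2)(4n^2h_0^2)^2=\delta$. Otherwise the claim follows from~\eqref{eq:products}; outside $\Omega$ it is trivial.

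b) Put $t_0=t/\sqrt r$ and $h=\delta/(576n^3)$. Apply Lemma~\ref{lem:net} to
\[
\xi(z)=\big(\xi_r(z),\ t_0\,z\otimes\xi_{r-1}(z)\big).
\]
The function
\[
\psi(z)=\frac{\|\xi_r(z)\|^2}{\|\xi(z)\|^2}=\Big(1+t_0^2\sum_{i=1}^rs_i(P_*(z))^{-2}\Big)^{-1}
\]
extends continuously to the sphere, with value $0$ on the spectrum. If $\sin\angle(\xi(z),\xi(w))\le h$, then
\begin{equation}\label{eq:psi}
|\psi(z)-\psi(w)|\le h,\qquad \sin\angle(\xi_r(z),\xi_r(w))\le h/\sqrt{\psi(z)}.
\end{equation}
Indeed, the difference of the orthogonal projectors onto $\xi(z)$ and $\xi(w)$ has rank at most two, trace zero, and norm at most $h$, which gives the first bound. The second holds because $\xi(z)$ differs from a multiple of $\xi(w)$ by at most $h\|\xi(z)\|$.

Call $w\in\Omega_h$ \emph{bad} if $\min\{\chi_U(w),\chi_V(w)\}\le3h$. The expected number of bad points is at most $(4n/h^2)\cdot18n^2h^2=72n^3$.

Suppose that a connected set violates b). It contains a point with $\psi\le r/\kappa_1^2<1/4$ and a point with $\psi\ge1/2$. For each $a\in[1/4,1/2]$ it therefore contains a point $z$ with $\psi(z)=a$. There we have $s_*(z)\ge t_0/\sqrt3$, so~\eqref{eq:products} gives
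\[
\chi_U(z)\chi_V(z)\le\sqrt{3n}/\kappa_1\le h^2 .
\]
By~\eqref{eq:lip} and~\eqref{eq:psi}, the point $w\in\Omega_h$ assigned to $z$ is bad and satisfies $|\psi(w)-a|\le h$. As $a$ ranges over an interval of length $1/4$, there are at least $1/(8h)$ bad points. By Markov's inequality, this has probability at most $576n^3h=\delta$.
\end{proof}

Part b) is a counterpart of the result of~\cite{KP} for finite perturbations and arbitrary Jordan structure. It covers all perturbations of the projected pencil of norm at most $t/\kappa_1$, including those that depend on $U$ and $V$.

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Reduction.}
Let $E$ be the pencil added in line~1. For fixed $U,V$, the projection of $P+E$ has a density, so it is almost surely regular with distinct eigenvalues. By Fubini's theorem, for almost every $E$ this holds for almost all $U,V$. Fix such an $E$.

Lines 2--5 commute with scaling of the pencil, so we may apply them to $\widetilde P=(P+E)/2$. We have $\|\widetilde P\|\le1$, and $P_0/2$ is admissible for $\widetilde P$ whenever $P_0$ is admissible for $P$. With tildes marking the quantities for $\widetilde P$, the bound $s\le2\tilde s+\epsilon$ gives $\tilde\omega\le3\omega$. For $t\ge4\epsilon$ it also shows that each eigenvalue of $P_0$ lies in a component of $\widetilde\Lambda_{t/4}$ that is contained in $\Lambda_t$. The theorem for $\widetilde P$ thus implies the theorem for $P$ with a larger constant.

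From now on we omit line~1 and assume that $P_{11}$ is almost surely regular with distinct eigenvalues. We prove the assertions with failure probability $14\delta$, which again affects only $C$. We fix one admissible pencil $P_*$.

\paragraph{Two pointwise bounds.}
Define
\[
\phi_U(z)=\min\{1,\epsilon/s_r(U_1^*P(z))\},\qquad \phi_V(z)=\min\{1,\epsilon/s_r(P(z)V_1)\}.
\]
We have $s_r(U_1^*P(z))\ge\chi\,s(z)$, where $\chi$ is the cosine of the largest angle between $\range U_1$ and a dominant $r$-dimensional left singular subspace of $P(z)$. Since $s\le1$, Lemma~\ref{lem:angle} yields
\begin{equation}\label{eq:phi}
\EE\int\phi_U^2\dmu\le n^2L\omega^2 .
\end{equation}
Let $\chi_U$ be as in~\eqref{eq:chi}, with value $0$ on the spectrum of $P_*$. For every $z$, every $x\in\ker U_1^*P(z)$, and every admissible $P_0$, we claim that
\begin{equation}\label{eq:pointwise}
\|P(z)x\|\le\min\{1,\epsilon/\chi_U(z)\}\,\|x\|,\qquad \dist(x,\cM(P_0))\le2\phi_U(z)\|x\| .
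\end{equation}
The vector $P(z)x$ lies in $\range U_2$, so its distance from $\range P_*(z)$ is at least $\chi_U(z)\|P(z)x\|$. This distance is also at most $\epsilon\|x\|$, which proves the first bound. The second is trivial if $\phi_U(z)\ge1/2$. Otherwise $s_r(U_1^*P_0(z))\ge s_r(U_1^*P(z))/2>0$. Then $P_0(z)$ has rank $r$, and $\ker U_1^*P_0(z)=\ker P_0(z)\subseteq\cM(P_0)$ by~\eqref{eq:kernel}. The bound now follows from $\|U_1^*P_0(z)x\|\le\epsilon\|x\|$.

\paragraph{Two integral formulas.}
Let
\[
W(z)=V\begin{bmatrix}-P_{11}(z)^{-1}P_{12}(z)\\I\end{bmatrix},\qquad
W_0=V\begin{bmatrix}-K_R\\I\end{bmatrix},\qquad
\Sigma=P_{22}-P_{21}P_{11}^{-1}P_{12}.
\]
The columns of $W(z)$ lie in $\ker U_1^*P(z)$, and $P(z)W(z)=U_2\Sigma(z)$. By~\eqref{eq:tan} and Lemma~\ref{lem:angle}, the conditional expectation of $\|W(z)\|$ given $U$ is at most $2n$. By~\eqref{eq:pointwise}, $\|\Sigma(z)\|\le\epsilon\|W(z)\|/\chi_U(z)$, and so $\EE\|\Sigma(z)\|\le4n^2\epsilon$.

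From~\eqref{eq:diag}--\eqref{eq:factor} we obtain
\[
\Sigma=D-F_LP_{11}^{-1}F_R=D-\sum_j\frac{\alpha_j^2}{\ell_j}\,g_jc_jb_j .
\]
The functions $\alpha_j/\ell_j$, $\alpha_j^2\overline{\alpha_j}/\ell_j$, and $\alpha_j^2\overline{\ell_j}/\ell_j$ are well defined and integrable on the sphere. Their integrals vanish by symmetry under rotations about $w_j$. Since $w^*z$ is a linear combination of $\overline{\alpha_j(w)}$ and $\overline{\ell_j(w)}$, and $\int ww^*\dmu(w)=I/2$, it follows that
\begin{equation}\label{eq:integrals}
W_0=\int W\dmu,\qquad D(z)=2\int\Sigma(w)\,(w^*z)\dmu(w).
\end{equation}

\paragraph{The good event.}
Let $\cN$ be the union of those components of $\Lambda_t$ that have measure at most $(\eta/\kappa)^2$ and contain an eigenvalue of some admissible pencil. The set $\Lambda_t$ is compact and semialgebraic, so this is a finite union. It does not depend on $U$ or $V$.

We use Markov's inequality together with the expectations above, applying Proposition~\ref{prop:sum} conditionally on $U$. Each of the following five inequalities fails with probability at most $\delta$:
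\begin{gather}
\sum_j\|b_j\|^2\le\frac{n^2}{\delta},\qquad
\sum_{w_j\in\cN}\|b_j\|^2\le\frac{n^2\mu(\cN)}{\delta},\qquad
\sum_j\phi_U(w_j)^2\|b_j\|^2\le\frac{n^4L\omega^2}{\delta},\label{eq:E1}\\
\int\|W\|\dmu\le\frac{2n}{\delta},\qquad
\int\phi_U\|W\|\dmu\le\frac{2n^2\sqrt L\,\omega}{\delta}.\label{eq:E2}
\end{gather}
The same is true of their five counterparts for the transposed pencil, which involve $c_j$ and $\phi_V$. Applying~\eqref{eq:pointwise} to $x=V_1x_j$ gives $\sigma_j\le\min\{1,\epsilon/\chi_U(w_j)\}$. Hence each of
\begin{equation}\label{eq:E3}
\sum_j\sigma_j^2\|b_j\|^2\le\frac{n^4L\epsilon^2}{\delta},\qquad \int\|\Sigma\|\dmu\le\frac{4n^2\epsilon}{\delta}
\end{equation}
also fails with probability at most $\delta$. With probability at least $1-14\delta$, these twelve inequalities and both parts of Proposition~\ref{prop:uniform} hold, the latter with $t/2$ in place of $t$. We assume this from now on. Note that Lemma~\ref{lem:rrqr} implies
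\begin{equation}\label{eq:pivot}
\|b_j\|>\eta/n\quad\text{for }j\in S,\qquad \|c_j\|>\eta/n\quad\text{for }j\in T.
\end{equation}

\paragraph{Part a).}
By~\eqref{eq:diag}, the matrix $Y^*P_{11}(z)X$ is diagonal, with entries of modulus at most $\sigma_j\|b_j\|$. The pseudoinverses of $X_S$ and $Y_T$ have norm at most $n/\eta$. Therefore~\eqref{eq:E3} gives
\[
\beta\le\frac{n^2}{\eta^2}\max_j\sigma_j\|b_j\|\le n^4\sqrt{L/\delta}\;\frac{\epsilon}{\eta^2}.
\]

Next, write $b_j=\|b_j\|\hat b_j$ with $\|\hat b_j\|\le1$. Then $F_R(z)-F_R'(z)=\sum_j\alpha_j(z)N(v_j)e_j\hat b_j$, where $N$ is the pencil
\[
N=(P_{11}-G\Pi_S)X=P_{11}(I-\Pi_S)X+\Pi_TP_{11}\Pi_SX .
\]
Lemma~\ref{lem:rrqr} and the first bound in~\eqref{eq:E1} give $\|N\|\le n\eta+n\beta/\sqrt\delta$. Hence $\|F_R-F_R'\|\le n^2(\eta+\beta/\sqrt\delta)$, and the same bound holds for $\|F_L-F_L'\|$. By~\eqref{eq:integrals}, \eqref{eq:E2}, and~\eqref{eq:E3}, the matrices $[I\ K_R]$ and $[I\ K_L^*]$ have norm at most $2n/\delta$, and $\|D\|\le8n^2\epsilon/\delta$. Comparing~\eqref{eq:factor} with~\eqref{eq:Pprime} and using $\epsilon\le\eta$, we find
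\[
\|P-P'\|\le\frac{4n^2}{\delta^2}\beta+\frac{4n^3}{\delta}\Big(\eta+\frac{\beta}{\sqrt\delta}\Big)+\frac{8n^2\epsilon}{\delta}\le\frac{12n^3}{\delta^2}(\eta+\beta).
\]

Finally, every $w_j$ satisfies $\hat s_*(w_j)\le\epsilon$. By Proposition~\ref{prop:uniform}a), one of $s_r(U_1^*P(w_j))$ and $s_r(P(w_j)V_1)$ is at most $2\epsilon/h_0$. Thus $\phi_U(w_j)\ge h_0/2$ or $\phi_V(w_j)\ge h_0/2$. The last bound in~\eqref{eq:E1} and its counterpart give
\[
\min\{\|b_j\|,\|c_j\|\}\le16n^{9/2}\sqrt L\,\omega/\delta .
\]
If $\eta\ge\kappa\omega$, the right-hand side is at most $\eta/n$. Then $S\cap T=\emptyset$ by~\eqref{eq:pivot}, and $\beta=0$.

\paragraph{Part b).}
Let $t\ge\kappa(\epsilon+\beta)$, where $C$ is so large that $\kappa\ge4\kappa_1$. Put
\[
\widehat\Lambda=\{z:\ s_r(P_{11}(z))\le\epsilon+\beta\}.
\]
Let $\cC$ be a component of $\Lambda_t$ of measure at most $(\eta/\kappa)^2$ that contains $\nu\ge1$ eigenvalues of an admissible $P_0$. These eigenvalues lie in $\widehat\Lambda$. Let $\widehat\cC$ be the union of the components of $\widehat\Lambda$ through them.

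At these eigenvalues we have $s_*\le2\epsilon$, and on $\widehat\Lambda$ we have $\hat s_*\le2\epsilon+\beta\le t/(2\kappa_1)$. Proposition~\ref{prop:uniform}b) shows that $s_*<t/2$ on $\widehat\cC$, and hence $s<t$ there. Consequently $\widehat\cC\subseteq\cC$. In particular, $\widehat\Lambda$ is not the whole sphere.

It follows that every pencil within $\epsilon+\beta$ of $P_{11}$ is regular and has its spectrum in $\widehat\Lambda$. By continuity of eigenvalues along line segments, all these pencils have the same number of eigenvalues in $\widehat\cC$. One of them is $U_1^*P_0V_1$. Its determinant is a linear combination of the $r\times r$ minors of $P_0$, so this number is at least $\nu$. Thus $G$ is regular, and both $G$ and $P_{11}$ have at least $\nu$ eigenvalues in $\cC$.

This argument applies to each component of $\cN$. As $P_{11}$ has only $r$ eigenvalues, there are at most $r$ such components, and $\mu(\cN)\le n(\eta/\kappa)^2$. The second bound in~\eqref{eq:E1} and its counterpart now give
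\[
\|b_j\|,\ \|c_j\|\le\frac{n^{3/2}\eta}{\kappa\sqrt\delta}\le\frac\eta n\qquad\text{whenever }w_j\in\cN .
\]
By~\eqref{eq:pivot}, no $w_j$ with $j\in S\cup T$ lies in $\cC$. By Proposition~\ref{prop:structure}b), all eigenvalues of $G$ in $\cC$ belong to $\Lambda'$.

\paragraph{Part c).}
Let $Q$ be the orthogonal projector onto $\cM(P_0)^\perp$. The second bound in~\eqref{eq:pointwise}, together with~\eqref{eq:integrals}--\eqref{eq:E2}, gives
\[
\|QV_1X\|\le2n^2\omega\sqrt{L/\delta},\qquad \|QW_0\|\le4n^2\sqrt L\,\omega/\delta .
\]
A unit vector in $\cM'$ has the form $x=V_1X_Sa+W_0a'$. Here $a'=V_2^*x$, so $\|a'\|\le1$ and $\|X_Sa\|\le1+\|W_0\|\le3n/\delta$. Lemma~\ref{lem:rrqr} gives $\|a\|\le3n^2/(\delta\eta)$. Therefore
\[
\|Qx\|\le\frac{10n^4\sqrt L}{\delta^{3/2}}\cdot\frac\omega\eta .
\]
The bound for $\cL'$ follows by transposition. This completes the proof. \qed

\section{Examples}\label{sec:examples}

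Both examples are worked out by hand. They use pencils $[b,\ A-\lambda I]$, whose minimal reducing subspace is the direct sum of $\CC$ and the Krylov space of $(A,b)$. Their norms are bounded by an absolute constant, and scaling $P$ and $\epsilon$ by the same factor does not change $\omega$.

Let $J$ be the $p\times p$ lower shift matrix. For $0<\vartheta\le1$, put $R_\vartheta=[\vartheta e_1,\ \vartheta J-\lambda I]$. Deleting the first or the last column leaves a bidiagonal matrix, and a Neumann series shows that the smallest singular value of $[\vartheta e_1,\ \vartheta J-\lambda I]$ is at least $\max\{\vartheta,|\lambda|\}/p$. In homogeneous form,
\begin{equation}\label{eq:R}
s_p(R_\vartheta(z))\ge\frac1p\max\Big\{\frac{\vartheta}{\sqrt2},\ \dist(z,0)\Big\}.
\end{equation}

\begin{example}\label{ex:staircase}
This is an instance of the known instability of the staircase form~\cite{Paige,EM}. Let $A=J\oplus2$, $\epsilon=2^{-p}$, and $b=e_1\oplus\epsilon$. Setting the last entry of $b$ to zero gives an admissible pencil $P_0=R_1\oplus(2-\lambda)$ with the simple eigenvalue $2$.

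The usual controllability staircase reduces $(A,b)$ to Hessenberg form, and its rank decisions are made on $\|b\|\ge1$ and on the subdiagonal entries $h_1,\dots,h_p$. Let $d_j$ be the Gram determinant of the first $j$ Krylov vectors. Then $d_j=1+\epsilon^2(4^j-1)/3\in[1,4/3]$ for $0\le j\le p$, and $d_{p+1}=1$. Hence
\[
|h_j|=\sqrt{d_{j+1}d_{j-1}}\,/\,d_j\ge3/4 .
\]
With any tolerance below $3/4$, this staircase reports no eigenvalue.

By~\eqref{eq:R}, $s_r(P_0(z))\ge\dist(z,2)/(\sqrt2p)$, so~\eqref{eq:omegabound} gives $\omega=O(p^{3/2}2^{-p})$. For large $p$ and fixed $\delta$, Corollary~\ref{cor:global} shows that Algorithm~1 finds the eigenvalue, with forward and backward error at most $p^{O(1)}2^{-p}$.
\end{example}

\begin{example}\label{ex:lower}
We show that no method can achieve part c) of Theorem~\ref{thm:main} with a backward error much below $\omega$, for any Jordan block size $p\ge2$. Let $A=\vartheta J\oplus J$ and $\epsilon=\vartheta^p$, and consider
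\[
P=P_0=[\vartheta e_1\oplus0,\ A-\lambda I],\qquad P_1=[\vartheta e_1\oplus\epsilon e_1,\ A-\lambda I].
\]
Both pencils are admissible with $r=2p$. From~\eqref{eq:R} and the Neumann series for $J-\lambda I$ we get $s(z)\ge\dist(z,0)^p/p$. Thus $\omega^2\le2(p\epsilon)^{2/p}$ and $\omega\le3\vartheta$.

The nonzero Krylov vectors of $P_1$ are $\vartheta^je_j\oplus\vartheta^pe_j$ for $j=1,\dots,p$. So $\cM(P_0)$ and $\cM(P_1)$ both have dimension $p+1$, and the case $j=p$ shows that their gap is at least $1/\sqrt2$.

Suppose that a pencil $P'$ of normal rank $2p$ has a reducing subspace $\cM'$ with $\gap(\cM',\cM(P_i))\le1/4$ for $i=0,1$. We claim that
\begin{equation}\label{eq:lower}
\|P-P'\|\ge\frac{\omega}{9p}.
\end{equation}
Let $q=\dim\cM'$. The triangle inequality for the gap excludes $q=p+1$, so $1\le q\le p$. Let $\pi$ be the projection onto the first $p+1$ coordinates, which span $\cM(P_0)$. Then $\|x\|\le2\|\pi x\|$ on $\cM'$.

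Define a $p\times(p+1)$ pencil $R'$ as follows. For $x\in\cM'$, let $R'(z)\pi x$ consist of the first $p$ entries of $P'(z)x$, and let $R'=R_\vartheta$ on $(\pi\cM')^\perp$. Then $\|R'-R_\vartheta\|\le2\|P-P'\|$. The coefficients of $R'$ map a space of dimension $q$ into a space of dimension $q-1$. Hence $R'$ has a block triangular form with a square trailing block of order $p+1-q\ge1$, and it loses rank at some point. By~\eqref{eq:R}, $2\|P-P'\|\ge\vartheta/(\sqrt2p)$, which proves~\eqref{eq:lower}.
\end{example}

\section{Conclusions}

A random normal rank projection, followed by two rank-revealing factorizations, solves the singular generalized eigenvalue problem for inexact data in $O(n^3)$ operations. The output belongs to a nearby singular pencil and contains all eigenvalues that the data determine well. No gap assumption is needed, and the method uses the same three quantities $\sigma_j,\tau_j,\gamma_j$ as the existing randomized solvers.

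Several questions remain. We have assumed that the normal rank is known. We have not analyzed the rounding errors committed inside Algorithm~1, and the powers of $n$ in our bounds are too large to guide the choice of $\eta$ in double precision. The method does not determine individual minimal indices or Jordan block sizes. Finally, Theorem~\ref{thm:main} does not count eigenvalues in pseudospectral components of large area. We do not know whether a regular part of maximal size can be found in polynomial time with backward error $n^{O(1)}\epsilon^c$ for an exponent $c>0$ that is independent of the Jordan structure.

\end{document}
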